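# Fast Mixing and Sharp Entropy Contraction for the Multinomial-Logistic Pólya–Gamma Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian multinomial-logistic (softmax) models are routinely fitted by a Pólya–Gamma Gibbs sampler that updates the classes in a fixed order, but the non-asymptotic theory of this sampler stops at two classes. We determine its worst-case contraction rate, up to an absolute constant, for any larger number of classes. First, for Gaussian priors that are independent across classes, we prove that each sweep multiplies the Kullback–Leibler divergence to the posterior by at most $1-1/(2+13\lambda)$. Here $\lambda$ is the largest eigenvalue of the prior covariance of one class's linear predictors. The rate has no further dependence on the number of classes, the dimension, the sample size or the labels. The proof extends to correlated priors and to cyclic majorization–minimization (MM). Second, we prove a lower bound for individual datasets. It shows that order $\lambda$ sweeps can be necessary, even in total variation from a warm start.

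## 1. Introduction

### 1.1. Bayesian Multinomial-Logistic Models

Softmax likelihoods are not conjugate to Gaussian priors. Holmes and Held (2006) observed that, as a function of one class's coefficients, the likelihood is that of a binary logistic regression with offsets. Polson, Scott and Windle (2013) combined this observation with Pólya–Gamma (PG) augmentation, obtaining a tuning-free sampler that cycles through the classes.

This sampler is used in topic models (Chen et al., 2013), causal representation learning (Garg et al., 2026) and forecast combination (Matano and Irie, 2026). Its sequential updates have also motivated replacements for the softmax likelihood (Linderman et al., 2015; Wojnowicz et al., 2022). To our knowledge, a basic question has remained open: *how many sweeps does the sampler need, and must this number grow with the number of classes?*

### 1.2. Mixing of Data-augmentation Samplers

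For two classes, Choi and Hobert (2013) proved uniform ergodicity, and Johndrow et al. (2019) showed that imbalanced data cause slow mixing. Lee and Zhang (2024) obtained polynomial mixing bounds by a conductance argument. For probit models, Ascolani and Zanella (2025) proved a mixing bound in Kullback–Leibler (KL) divergence with prefactor $2+\lambda$. All these results concern two-block samplers. The multinomial PG sampler has many blocks, is not reversible, and changes its augmentation at each update.

### 1.3. Systematic Scans with Many Blocks

Ascolani, Lavenant and Zanella (2024) proved sharp entropy contraction for Gibbs sampling of log-concave targets. Their theorem requires a random scan and exact conditional draws. The PG sampler has neither property, and its augmented law is not log-concave.

General comparisons between random and systematic scans lose polynomial factors in the number of blocks (Gaitonde and Mossel, 2024; Chlebicka et al., 2025). Such factors also appear for cyclic coordinate descent (Beck and Tetruashvili, 2013), where they are unavoidable even for quadratics (Sun and Ye, 2021). Removing them here requires the structure of the softmax.

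### 1.4. Contributions and Paper Organization

We prove that the fixed-order sampler contracts entropy at a rate independent of the number of classes (Theorem 1). The same rate holds for its deterministic MM counterpart (Theorem 2). We then give a lower bound for individual datasets (Theorem 3), which shows that the dependence on $\lambda$ is optimal (Corollary 2). Table 1 compares the guarantees.

**Organization.** Section 2 defines the model and sampler. Section 3 states the upper bounds, and Section 4 states the lower bounds. The appendix contains all proofs.

## 2. Preliminaries

**Multinomial-logistic Model.** Let $\beta=(\beta_1,\dots,\beta_K)$ with $\beta_k\in\mathbb R^d$. Observation $i\in[n]$ has covariates $x_{ik}\in\mathbb R^d$, and $X_k$ is the matrix with rows $x_{ik}^\top$. Set
$$
\psi_{ik}=x_{ik}^\top\beta_k,\qquad p_{ik}(\beta)=\frac{e^{\psi_{ik}}}{c+\sum_{l=1}^K e^{\psi_{il}}}.
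$$
The choice $c=1$ includes a reference class $0$ with score zero. The choice $c=0$, with $K\ge2$, is the symmetric parameterization.

Write $y_{ik}=\mathbf 1\{y_i=k\}$. Under the prior $\pi_0=N(b,\Lambda^{-1})$, the posterior is $\pi\propto e^{-V}$, where
$$
V(\beta)=\tfrac12(\beta-b)^\top\Lambda(\beta-b)+\mathcal L(\beta),\qquad
\mathcal L(\beta)=\sum_i\Big\{\log\Big(c+\sum_l e^{\psi_{il}}\Big)-\sum_l y_{il}\psi_{il}\Big\}.
$$
The function $\mathcal L$ is convex and nonnegative. Multinomial counts are covered by repeating rows.

**Offsets and Log-odds.** With $\sigma(z)=1/(1+e^{-z})$, define
$$
C_{ik}=\log\Big(c+\sum_{l\ne k}e^{\psi_{il}}\Big),\qquad \eta_{ik}=\psi_{ik}-C_{ik},\qquad\text{so that }p_{ik}=\sigma(\eta_{ik}).
$$

**Pólya–Gamma Augmentation.** The law $\mathrm{PG}(1,\eta)$ has density $\cosh(\eta/2)e^{-\omega\eta^2/2}$ with respect to $\mathrm{PG}(1,0)$. It satisfies (Polson et al., 2013)
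$$
\mathbb E e^{-r\omega}=\frac{\cosh(\eta/2)}{\cosh(\sqrt{\eta^2+2r}/2)}\quad(r\ge0),\qquad
\mathbb E\omega=v(\eta):=\frac{\tanh(\eta/2)}{2\eta}\le\frac14. \tag{1}
$$
Let $\Pi_k$ be the joint law of $\beta\sim\pi$ and conditionally independent $\omega_i\sim\mathrm{PG}(1,\eta_{ik})$. Under $\Pi_k$, the density of $\beta_k$ given $(\beta_{-k},\omega)$ is proportional to $e^{-V_k^\omega}$, where
$$
V_k^\omega(\beta)=V(\beta)+\sum_i\big\{\tfrac12\omega_i\eta_{ik}^2-\log\cosh(\eta_{ik}/2)\big\}.
$$
This function is quadratic in $\beta_k$, with Hessian
$$
Q_k(\omega)=\Lambda_{kk}+X_k^\top\operatorname{diag}(\omega)X_k .
$$

> **Algorithm 1: One sweep of the multinomial PG sampler**
>
> For $k=1,\dots,K$:
> 1. Draw $\omega_i\sim\mathrm{PG}(1,\eta_{ik})$ independently, using the current $\beta$.
> 2. Compute $m_k=\Lambda_{kk}b_k-\sum_{l\ne k}\Lambda_{kl}(\beta_l-b_l)+\sum_i(y_{ik}-\tfrac12+\omega_iC_{ik})x_{ik}$.
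> 3. Replace $\beta_k$ by a draw from $N(Q_k(\omega)^{-1}m_k,\;Q_k(\omega)^{-1})$.

Let $P_k$ be the kernel of update $k$, and let $P=P_1\cdots P_K$. Each $P_k$ preserves $\pi$.

**Condition Numbers.** Let $D$ be the block diagonal of $\Lambda$, and put $\widetilde\Lambda=D^{-1/2}\Lambda D^{-1/2}$. Let $N$ be the strictly upper block-triangular part of $\widetilde\Lambda$. Define
$$
\lambda=\max_k\lambda_{\max}(X_k\Lambda_{kk}^{-1}X_k^\top),\qquad
\alpha=\lambda_{\min}(\widetilde\Lambda)\in(0,1],\qquad \rho=\|N\|_{\rm op}.
$$
If the prior is independent across classes, then $\alpha=1$ and $\rho=0$.

**Standard Inequalities.** We use three known results.

**Fact 1** (Donsker–Varadhan inequality). *If $\varphi$ is nonnegative or $\nu$-integrable, then $\mathbb E_\nu\varphi\le \mathrm{KL}(\nu\|\gamma)+\log\mathbb E_\gamma e^\varphi$.*

**Fact 2** (Talagrand, 1996). *If $\gamma$ is Gaussian with precision $Q$, then $\nu$ and $\gamma$ have a coupling $(W,W')$ with $\frac12\mathbb E(W-W')^\top Q(W-W')\le\mathrm{KL}(\nu\|\gamma)$.*

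**Fact 3** (Lovász and Vempala, 2007, Section 5). *Linear images of log-concave laws are log-concave. A log-concave density on $\mathbb R$ with standard deviation $\varsigma$ is at most $1/\varsigma$.*

## 3. Entropy Contraction for the Class-wise Sampler

### 3.1. Quadratic Surrogates and Gradient Drift

**Quadratic Surrogate.** By (1), $\mathbb E[\nabla_kV_k^\omega\mid\beta]=\nabla_kV$. Hence an increment $h$ in block $k$ satisfies
$$
\mathbb E\big[V_k^\omega(\beta+h)-V_k^\omega(\beta)\mid\beta\big]
=\langle\nabla_kV(\beta),h\rangle+\tfrac12h^\top Q_k\big(v(\eta_{\cdot k})\big)h. \tag{2}
$$
The right side is the Jaakkola–Jordan (2000) upper bound on $V(\beta+h)-V(\beta)$. Its PG interpretation is due to Scott and Sun (2013) and Durante and Rigon (2019). We use it to bound the entropy removed by one update.

**Gradient Drift.** During a sweep, the gradient for class $k$ is altered by $k-1$ earlier updates. Each occurs at a different state, so a bound on one Hessian does not control their combined effect.

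For $j\ne k$, let $q_{ijk}=e^{\psi_{ik}-C_{ij}}$. This is the probability of class $k$ when class $j$ is removed, and it does not depend on $\beta_j$. The following bound controls the interactions along an entire sweep.

**Proposition 1** (Telescoping bound). *Fix any $\beta,\beta'$, and let $\beta^{(j)}=(\beta'_1,\dots,\beta'_j,\beta_{j+1},\dots,\beta_K)$. For every $i$ and $k$,*
$$
\sum_{j<k}(p_{ij}q_{ijk})(\beta^{(j-1)})\le1,\qquad
\sum_{j<k}(p_{ij}q_{ijk})(\beta^{(j)})\le1.
$$

### 3.2. Rates Independent of the Number of Classes

**Theorem 1** (Entropy contraction). *Let $\tau=(2+2\rho^2+13\lambda)/\alpha$. For every dataset and every initial law $\mu$,*
$$
\mathrm{KL}(\mu P\|\pi)\le(1-1/\tau)\,\mathrm{KL}(\mu\|\pi).
$$
*For priors independent across classes, $\tau=2+13\lambda$. The random-scan kernel $K^{-1}\sum_kP_k$ satisfies the same inequality with $\tau$ replaced by $K(1+\lambda/4)/\alpha$.*

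**Corollary 1** (Mixing times). *Each sweep also multiplies the $\chi^2$ divergence to $\pi$ by at most $1-1/\tau$. If the prior is centered and independent across classes, then $\mathrm{KL}(\pi_0P^t\|\pi)\le\varepsilon$ whenever*
$$
t\ge(2+13\lambda)\log\frac{n\{\log(K+1)+\lambda/2\}}{\varepsilon}.
$$

For example, independent $g$-priors, $\Lambda_{kk}=X_k^\top X_k/g$, give $\lambda=g$ for every full-column-rank design.

**Table 1.** Upper bounds on sweeps. A random-scan sweep counts as $K$ updates. Priors are independent across classes, and $L=\log(\mathrm{KL}(\mu\|\pi)/\varepsilon)$.

| Result | Sampler | Sweeps |
|---|---|---|
| Lee and Zhang (2024) | Binary PG, with $d\mu/d\pi\le w$ | $O\big(\lVert X\rVert^2\lVert\Lambda^{-1}\rVert\log\frac{\log w}{\varepsilon}\big)$ |
| Ascolani and Zanella (2025) | Two-block probit | $(2+\lambda)L$ |
| Ascolani et al. (2024), applied to $\pi$ | Exact conditionals, random scan | $(1+\lambda/4)L$ |
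| **Theorem 1** | Multinomial PG, random scan | $(1+\lambda/4)L$ |
| **Theorem 1** | **Multinomial PG, fixed order** | $(2+13\lambda)L$ |

### 3.3. Cyclic MM Algorithms

Replace update $k$ by the surrogate minimizer
$$
\beta_k\leftarrow\beta_k-Q_k(\omega)^{-1}\nabla_kV(\beta),\qquad \omega_i\in[v(\eta_{ik}),1/4]. \tag{3}
$$
The lower endpoint gives the class-wise PG version of EM. The upper endpoint gives the fixed curvature of Böhning and Lindsay (1988).

**Theorem 2** (Linear rate for cyclic MM). *One sweep of (3) multiplies $V-\min V$ by at most $1-1/\tau$.*

## 4. Lower Bounds and Sharpness

**Slow Directions.** Suppose a group of classes carries most of the probability. Shifting all their coefficients together barely changes the likelihood, yet the sampler must make this move one class at a time.

In this section, assume $X_k=X$, $\Lambda=I_K\otimes\Lambda_0$ and $\lambda>0$. For nonempty $S\subseteq[K]$, put
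$$
\bar\eta=\max_{i,\,k\in S}\mathbb E_\pi|\eta_{ik}|,\qquad
\bar p=\max_i\mathbb E_\pi\Big[1-\sum_{k\in S}p_{ik}\Big],\qquad
\tau_S=\frac{1}{(8+2\bar\eta)(1/\lambda+\bar p/|S|)}.
$$
Let $\theta(P)$ be the smallest $\theta$ such that $\mathrm{KL}(\mu P\|\pi)\le\theta\,\mathrm{KL}(\mu\|\pi)$ for all $\mu$.

**Theorem 3** (Lower bound for each dataset). *For every dataset and every nonempty $S\subseteq[K]$, we have $\theta(P)\ge1-4/\tau_S$. Moreover, there is a law $\mu$ with $d\mu/d\pi\le4$ such that*
$$
\|\mu P^t-\pi\|_{\rm TV}\ge1/4\qquad\text{for all }t\le\tau_S/1024.
$$

**Corollary 2** (Sharpness). *For every $K\ge2$, $c\in\{0,1\}$ and $\lambda>0$, some instance has $\tau_S\ge\lambda/24$. Thus, for $\lambda\ge1$ and priors independent across classes, the worst-case value of $1-\theta(P)$ is $\Theta(1/\lambda)$, uniformly in $K$.*

**Interpretation.** In the symmetric parameterization, $S=[K]$ gives $\bar p=0$. Theorem 1 is then tight on every dataset, up to a factor of order $1+\bar\eta$. With a reference class, if $\bar p=O(1/K)$ and $\bar\eta=O(\log K)$, the lower bound has order at least $\min(\lambda,K^2)/\log K$.

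**Conclusion and Perspectives.** In the worst case, the fixed scan order and the augmentation together cost only an absolute constant relative to the bound for exact random-scan Gibbs sampling. Our results assume a proper Gaussian prior with fixed hyperparameters. The lower bounds match the contraction rate, but not the logarithmic factor in Corollary 1. Improper and hierarchical priors are natural next cases.

# Supplementary Materials

## A. Proofs of Main Results

### A.1. Technical Contributions

Triangular transport as a comparison direction comes from Ascolani, Lavenant and Zanella (2024). Separating block progress from gradient drift is standard for cyclic coordinate descent (Beck and Tetruashvili, 2013). The lower bound uses the forward–backward martingale decomposition of Lyons and Zheng (1988).

We add three ingredients:

1. The transport map is oriented so that earlier updates leave the later comparison directions unchanged.
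2. The drift caused by an update is charged to the entropy lost in both halves of that update, using Lemma 1.
3. Proposition 1 sums the remaining errors without a factor of $K$.

Throughout, we change variables by $\beta_k\mapsto\Lambda_{kk}^{1/2}\beta_k$. Both algorithms commute with this change. We may therefore assume
$$
\Lambda_{kk}=I,\qquad X_k^\top X_k\preceq\lambda I,\qquad \nabla^2V\succeq\alpha I.
$$

### A.2. Proof of Proposition 1

Fix $i$ and $k$. Put $a_l=e^{x_{il}^\top\beta_l}$, $a'_l=e^{x_{il}^\top\beta'_l}$ and $R_j=c+\sum_{l<j}a'_l+\sum_{l>j}a_l$. The two sums equal
$$
a_k\sum_{j<k}\Big(\frac1{R_j}-\frac1{R_j+a_j}\Big)
\qquad\text{and}\qquad
a_k\sum_{j<k}\Big(\frac1{R_j}-\frac1{R_j+a'_j}\Big).
$$
For $a>0$, the function $R\mapsto1/R-1/(R+a)$ is decreasing.

For the first sum, use $R_j\ge F_j:=\sum_{j<l\le k}a_l$. Since $F_j+a_j=F_{j-1}$, the resulting bound telescopes to at most $a_k/F_{k-1}=1$.

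For the second, use $R_j\ge F'_j:=a_k+\sum_{l<j}a'_l$. Since $F'_j+a'_j=F'_{j+1}$, the bound telescopes to at most $a_k/F'_1=1$. ∎

### A.3. Proof of Theorem 1

**Step 1: Reduction to Regular Densities.** We may assume that $H=\mathrm{KL}(\mu\|\pi)$ is finite. It suffices to treat densities $d\mu/d\pi$ that are a positive constant plus a nonnegative, smooth, compactly supported function. Indeed, truncation, bounded smooth approximation and normalization give such laws converging to $\mu$ in total variation, with divergences converging to $H$. Lower semicontinuity of KL then transfers the inequality.

Set $\mu_0=\mu$ and $\mu_k=\mu_{k-1}P_k$, and define
$$
\delta_k=\mathrm{KL}(\mu_{k-1}\|\pi)-\mathrm{KL}(\mu_k\|\pi),\qquad \delta=\sum_k\delta_k.
$$
We must show that $\delta\ge H/\tau$. Each $\mu_k$ has bounded density with respect to $\pi$, and hence has finite moments. Also, $\nabla V$ grows at most linearly.

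**Step 2: Triangular Transport.** Let $T$ be the increasing Knothe–Rosenblatt map from $\mu$ to $\pi$, built from the last scalar coordinate to the first. Its block $T_k$ depends only on $\beta_{\ge k}$. The conditional distribution functions of both laws are $C^1$ with positive densities. Thus $T$ is $C^1$, and $\nabla_kT_k$ is triangular with positive diagonal. Put
$$
u=T(\beta)-\beta,\qquad U_k=\mathbb E_\mu\|u_k\|^2,\qquad U=\sum_kU_k,\qquad J_k=\mathbb E_\mu\log\det\nabla_kT_k.
$$

These quantities are finite. For $J_k$, note that
$$
\det\nabla_kT_k=\mu(\beta_k\mid\beta_{>k})/\pi(T_k\mid T_{>k}).
$$
Both laws lie between multiples of Gaussian densities, so their marginal log-densities grow at most quadratically in absolute value.

The change-of-variables formula gives $H=\mathbb E_\mu[V(\beta)-V(\beta+u)]+\sum_kJ_k$. By strong convexity,
$$
H+\frac\alpha2U\le\sum_k\big\{J_k-\mathbb E_{\mu}\langle\nabla_kV,u_k\rangle\big\}. \tag{4}
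$$
Updates $1,\dots,k-1$ leave $\beta_{\ge k}$ unchanged. They therefore also leave $u_k$ and $\nabla_kT_k$ unchanged.

**Step 3: Entropy Lost in One Update.** Run update $k$ from $\beta\sim\mu_{k-1}$, with auxiliary variable $\omega$ and output $\beta'$. Let $Z=(\beta_{-k},\omega)$. Denote the conditional law of $\beta_k$ given $Z$ by $\nu_Z$, and put $\gamma_Z=\Pi_k(\beta_k\in\cdot\mid Z)$. Define
$$
\delta_k^-=\mathbb E\,\mathrm{KL}(\nu_Z\|\gamma_Z),\qquad
\delta_k^+=\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(\omega\mid\beta')\,\Big\|\,\bigotimes_i\mathrm{PG}(1,\eta_{ik}(\beta'))\Big).
$$
Let $H_Z$ be the divergence of the law of $Z$ from its law under $\Pi_k$. The chain rule for $(\beta,\omega)$ gives $\mathrm{KL}(\mu_{k-1}\|\pi)=H_Z+\delta_k^-$. The chain rule for $(\beta',\omega)$ gives $H_Z=\mathrm{KL}(\mu_k\|\pi)+\delta_k^+$. Hence
$$
\delta_k=\delta_k^-+\delta_k^+. \tag{5}
$$

**Step 4: Progress from the Quadratic Surrogate.** Fix $s\in(0,1]$ and condition on $Z$. The map $G:\beta_k\mapsto\beta_k+su_k$ is triangular with positive diagonal, so it is injective. Applying $1-s+sz\ge z^s$ to each diagonal entry gives $\det\nabla G\ge(\det\nabla_kT_k)^s$.

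Consequently, the function
$$
\varphi=V_k^\omega(\beta)-V_k^\omega(\beta+su_k)+s\log\det\nabla_kT_k
$$
satisfies
$$
\mathbb E_{\gamma_Z}e^\varphi\le\int\gamma_Z(G(\beta_k))\det\nabla G(\beta_k)\,d\beta_k\le1.
$$
Fact 1 yields $\mathbb E\varphi\le\delta_k^-\le\delta_k$. Since $u_k$ does not depend on $\omega$, we can evaluate this expectation using (2). As $Q_k(v(\eta_{\cdot k}))\preceq(1+\lambda/4)I$, we obtain
$$
s\big\{J_k-\mathbb E_{\mu_{k-1}}\langle\nabla_kV,u_k\rangle\big\}
\le\delta_k+\frac{s^2}2\Big(1+\frac\lambda4\Big)U_k. \tag{6}
$$

**Step 5: Drift Caused by One Update.** The expectations in (4) and (6) differ in total by
$$
\mathcal D=\sum_k(\mathbb E_{\mu_{k-1}}-\mathbb E_{\mu})\langle\nabla_kV,u_k\rangle
=\sum_j(\mathbb E_{\mu_j}-\mathbb E_{\mu_{j-1}})g_j,
\qquad g_j=\sum_{k>j}\langle\nabla_kV,u_k\rangle.
$$
Fix $j$ and define
$$
w_j=\sum_{k>j}\Lambda_{jk}u_k,\qquad r_{ij}=\sum_{k>j}q_{ijk}\,x_{ik}^\top u_k.
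$$
Neither depends on $\beta_j$. We have
$$
\nabla_kV=(\Lambda(\beta-b))_k+\sum_i(p_{ik}-y_{ik})x_{ik},\qquad p_{ik}=(1-p_{ij})q_{ijk}.
$$
Thus, if $\beta'$ differs from $\beta$ by $\Delta$ in block $j$,
$$
g_j(\beta')-g_j(\beta)=\langle w_j,\Delta\rangle-\sum_ir_{ij}(p'_{ij}-p_{ij}), \tag{7}
$$
where primes denote evaluation at $\beta'$.

The expectation of (7) depends only on the laws of $\beta$ and $\beta'$, so we may choose their coupling. In Step 3 for update $j$, couple $\nu_Z$ and $\gamma_Z$ by Fact 2. This can be done measurably in $Z$ (Villani, 2009, Corollary 5.22). The laws of $(\beta,\omega)$ and $(\beta',\omega)$ are unchanged, and
$$
\tfrac12\mathbb E\Big[\|\Delta\|^2+\sum_i\omega_i(\eta'_{ij}-\eta_{ij})^2\Big]\le\delta_j^-. \tag{8}
$$

For $a\ge0$, define
$$
\phi(a,\omega,\eta)=\sup_{z\ge0}\big\{a[\sigma(\eta)-\sigma(\eta-z)]-\tfrac12\omega z^2\big\}\ge0.
$$
Put $a_i=s|r_{ij}|$. Applying this definition at the larger of $\eta_{ij}$ and $\eta'_{ij}$ gives
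$$
a_i|p'_{ij}-p_{ij}|\le\tfrac12\omega_i(\eta'_{ij}-\eta_{ij})^2+\phi(a_i,\omega_i,\eta_{ij})+\phi(a_i,\omega_i,\eta'_{ij}). \tag{9}
$$

Given $\beta$, we have $\omega_i\sim\mathrm{PG}(1,\eta_{ij})$. Lemma 1 below therefore gives
$$
\mathbb E\sum_i\phi(a_i,\omega_i,\eta_{ij})\le\mathbb E\sum_ia_i^2p_{ij}.
$$
Given $\beta'$, the law of $\omega$ need not be a product of PG laws. However, each $a_i$ is a function of $\beta'$. Applying Fact 1 conditionally on $\beta'$, followed by Lemma 1, gives
$$
\mathbb E\sum_i\phi(a_i,\omega_i,\eta'_{ij})\le\delta_j^++2\,\mathbb E\sum_ia_i^2p'_{ij}.
$$

Finally, $s\langle w_j,\Delta\rangle\le\frac12\|\Delta\|^2+\frac{s^2}2\|w_j\|^2$. Combining these bounds with (5) and (7)–(9),
$$
s(\mathbb E_{\mu_j}-\mathbb E_{\mu_{j-1}})g_j
\le\delta_j+\frac{s^2}2\mathbb E_\mu\|w_j\|^2
+s^2\sum_i(\mathbb E_{\mu_{j-1}}+2\mathbb E_{\mu_j})[p_{ij}r_{ij}^2]. \tag{10}
$$

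**Step 6: Summation along the Sweep.** Since $\sum_{k>j}q_{ijk}\le1$, Cauchy–Schwarz gives
$$
r_{ij}^2\le\sum_{k>j}q_{ijk}(x_{ik}^\top u_k)^2.
$$
Realize $\mu_0,\dots,\mu_K$ as the laws of the states $\beta^{(0)},\dots,\beta^{(K)}$ of one sweep. For $j<k$, both $u_k(\beta^{(j-1)})$ and $u_k(\beta^{(j)})$ equal $u_k(\beta^{(0)})$. Exchanging the sums over $j$ and $k$ and applying Proposition 1 to each path yields
$$
\sum_{j,i}(\mathbb E_{\mu_{j-1}}+2\mathbb E_{\mu_j})[p_{ij}r_{ij}^2]
\le3\sum_{i,k}\mathbb E_\mu(x_{ik}^\top u_k)^2\le3\lambda U.
$$
Also, $\sum_j\|w_j\|^2=\|Nu\|^2\le\rho^2\|u\|^2$. Summing (10) therefore gives
$$
s\mathcal D\le\delta+\frac{s^2}2(\rho^2+6\lambda)U. \tag{11}
$$

**Step 7: Conclusion.** By (4), (6) and (11),
$$
sH+\frac{s\alpha}2U\le2\delta+\frac{s^2}2\Big(1+\rho^2+\frac{25}4\lambda\Big)U.
$$
Choose $s=\alpha/(1+\rho^2+25\lambda/4)\le1$. The terms in $U$ cancel, leaving $\delta\ge sH/2\ge H/\tau$.

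For the random scan, apply Step 4 to each update started from $\mu$ itself. With $s=\alpha/(1+\lambda/4)$, inequality (4) gives
$$
\sum_k\{H-\mathrm{KL}(\mu P_k\|\pi)\}\ge sH.
$$
Convexity of KL completes the proof. ∎

**Lemma 1** (PG moment bounds). *Let $\omega\sim\mathrm{PG}(1,\eta)$ and $a\ge0$. Then*
$$
\mathbb E\,\omega^{-1}\le\frac{2|\eta|+4}{\sigma(|\eta|)}\le2|\eta|+8,\qquad
\mathbb E\,\phi(a,\omega,\eta)\le a^2\sigma(\eta),\qquad
\log\mathbb Ee^{\phi(a,\omega,\eta)}\le2a^2\sigma(\eta).
$$

*Proof.* Put $x=|\eta|$. Integrate (1) over $r\ge0$ and substitute $z=\sqrt{x^2+2r}$:
$$
\mathbb E\,\omega^{-1}=\int_x^\infty z\,\frac{\cosh(x/2)}{\cosh(z/2)}\,dz
\le(1+e^{-x})\int_x^\infty ze^{-(z-x)/2}\,dz=(1+e^{-x})(2x+4).
$$
Since $e^{-x}(2x+4)\le4$, the first claim follows.

Let $\ell(\eta)=\sup_{z>0}[\sigma(\eta)-\sigma(\eta-z)]/z$. Then
$$
\phi\le\min\{a\sigma(\eta),\;a^2\ell(\eta)^2/(2\omega)\}.
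$$
For the second claim, it suffices to show that $\ell(\eta)^2\,\mathbb E\,\omega^{-1}\le2\sigma(\eta)$.

*Case $\eta\le0$.* Convexity of $\sigma$ on $(-\infty,0]$ gives
$$
\ell(\eta)=\sigma(\eta)\sigma(x)=\frac1{2+2\cosh x}\le\frac1{4+x^2}.
$$
Hence $\ell(\eta)^2\,\mathbb E\,\omega^{-1}\le\sigma(\eta)(2x+4)/(4+x^2)\le2\sigma(\eta)$.

*Case $\eta>0$.* We have $\ell(\eta)\le1/4\le\sigma(\eta)/2$. We also have the identity
$$
\frac{\sigma(\eta)-\sigma(\eta-z)}z=\sigma(\eta)\,\sigma(z-\eta)\,\frac{1-e^{-z}}z, \tag{12}
$$
valid for all real $\eta$ and all $z>0$. For $z\ge\eta$, its right side is at most $\sigma(\eta)/\eta$. For $z\le\eta$, it is at most $\sigma(\eta)e^{-\eta}(e^z-1)/z\le\sigma(\eta)/\eta$, because $(e^z-1)/z$ is increasing. Therefore
$$
\ell(\eta)^2\,\mathbb E\,\omega^{-1}\le\sigma(\eta)(2\eta+4)\min\{1/4,\eta^{-2}\}\le2\sigma(\eta).
$$

For the last claim, if $a\ge1$, then $\phi\le a^2\sigma(\eta)$ pointwise. If $a<1$, then $0\le\phi\le1$, so $e^\phi\le1+2\phi$ and the second claim applies. ∎

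### A.4. Proof of Corollary 1

Let $P^*$ be the adjoint of $P$ in $L^2(\pi)$. For bounded mean-zero $h$, take $\mu=(1+\epsilon h)\pi$, so that $\mu P=(1+\epsilon P^*h)\pi$. Expanding both divergences to second order in $\epsilon$ gives $\|P^*h\|^2\le\theta(P)\|h\|^2$. By density, on the mean-zero subspace,
$$
\|P\|^2=\|P^*\|^2\le\theta(P). \tag{13}
$$
Together with Theorem 1, this proves the $\chi^2$ claim.

Since $\mathcal L\ge0$,
$$
\mathrm{KL}(\pi_0\|\pi)=\mathbb E_{\pi_0}\mathcal L+\log\mathbb E_{\pi_0}e^{-\mathcal L}\le\mathbb E_{\pi_0}\mathcal L.
$$
Under the stated prior, each $\psi_{ik}$ is centered Gaussian with variance at most $\lambda$. Jensen's inequality gives
$$
\mathbb E_{\pi_0}\mathcal L\le n\log(c+Ke^{\lambda/2})\le n\{\log(K+1)+\lambda/2\}.
$$
Iterating Theorem 1 finishes the proof. ∎

### A.5. Proof of Theorem 2

Let $\beta^{(0)},\dots,\beta^{(K)}$ be the states of the sweep, and let $\beta^*$ minimize $V$. We repeat the argument of Section A.3 with $\mu_k$ the point mass at $\beta^{(k)}$ and with
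$$
u=\beta^*-\beta^{(0)},\quad J_k=0,\quad H=V(\beta^{(0)})-V(\beta^*),\quad \delta_k=V(\beta^{(k-1)})-V(\beta^{(k)}).
$$

**Step 1: Progress.** Strong convexity gives (4). The increment $\Delta$ in (3) minimizes $h\mapsto\langle\nabla_kV,h\rangle+\frac12h^\top Q_k(\omega)h$. This function majorizes the change in $V$, because $\omega_i\ge v(\eta_{ik})$.

Comparing $\Delta$ with $h=su_k$ gives (6). Evaluating the minimum gives $\frac12\Delta^\top Q_k(\omega)\Delta\le\delta_k$, which replaces (8).

**Step 2: Drift.** Let $\zeta$ be the secant slope of $\sigma$ between an old log-odds $\eta$ and a new log-odds $\eta'$. By (12), $\zeta\le p+p'$.

Also, $\zeta\le\min\{1/4,1/|\eta|\}$. To see this, assume $\eta>0$ by symmetry. For $\eta'<\eta$, use the bound on $\ell$ in Lemma 1. For $\eta'>\eta$, concavity gives $\zeta\le\sigma'(\eta)\le1/(4+\eta^2)$.

Since $\tanh z\ge z/(1+z)$ for $z\ge0$, we have $1/\omega\le4+2|\eta|$. Thus $\zeta/\omega\le3$, and
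$$
a|p'-p|\le\tfrac12\omega(\eta'-\eta)^2+\frac{a^2\zeta^2}{2\omega}
\le\tfrac12\omega(\eta'-\eta)^2+\tfrac32a^2(p+p').
$$
This gives (10) with coefficients $(3/2,3/2)$ in place of $(1,2)$. Their sum is still $3$, so Steps 6 and 7 apply unchanged. ∎

### A.6. Proof of Theorem 3

After normalization, $\Lambda=I$. Let $e$ be a unit vector with $X^\top Xe=\lambda e$, and put $f(\beta)=\sum_{k\in S}e^\top\beta_k$.

**Step 1: Posterior Variance.** Let $\partial$ denote differentiation in the direction that adds $e$ to every block in $S$. Integration by parts gives
$$
\mathbb E_\pi[(f-\mathbb E_\pi f)\,\partial V]=|S|,\qquad \mathbb E_\pi(\partial V)^2=\mathbb E_\pi\partial^2V.
$$
With $p_{iS}=\sum_{k\in S}p_{ik}$,
$$
\mathbb E_\pi\partial^2V=|S|+\sum_i(x_i^\top e)^2\,\mathbb E_\pi[p_{iS}(1-p_{iS})]\le|S|+\lambda\bar p.
$$
Cauchy–Schwarz therefore gives $\operatorname{Var}_\pi f\ge|S|^2/(|S|+\lambda\bar p)$.

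**Step 2: Conditional Variances.** Put $z=Xe/\lambda$, so that $X^\top z=e$ and $\|z\|^2=1/\lambda$. Then
$$
e^\top Q_k(\omega)^{-1}e=\sup_h\{2z^\top Xh-h^\top Q_k(\omega)h\}\le\sum_iz_i^2/\omega_i.
$$
By Lemma 1,
$$
\mathcal E:=\sum_{k\in S}\mathbb E_{\Pi_k}\big[e^\top Q_k(\omega)^{-1}e\big]\le|S|(8+2\bar\eta)/\lambda.
$$
Combined with Step 1, this gives $\mathcal E\le\operatorname{Var}_\pi f/\tau_S$.

**Step 3: Displacement of the Stationary Chain.** Run $t$ sweeps from $\beta^{(0)}\sim\pi$. Let $Z_m$ be the conditioning variable in update $m$, so that $\beta^{(0)},Z_1,\beta^{(1)},Z_2,\dots$ is a Markov chain.

By stationarity, $\beta^{(m-1)}$ and $\beta^{(m)}$ have the same conditional law given $Z_m$. Let $f_m$ be the mean of $f$ under this law, and put
$$
\xi_m=f(\beta^{(m-1)})-f_m,\qquad \xi'_m=f(\beta^{(m)})-f_m.
$$
The variable $\xi'_m$ is centered given $Z_m$ and the past. The variable $\xi_m$ is centered given $Z_m$ and the future. Each family is therefore orthogonal, and each sum over $m\le tK$ has second moment $t\mathcal E$. Hence
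$$
\mathbb E\big[f(\beta^{(tK)})-f(\beta^{(0)})\big]^2
=\mathbb E\Big[\sum_m\xi'_m-\sum_m\xi_m\Big]^2
\le4t\mathcal E\le\frac{4t}{\tau_S}\operatorname{Var}_\pi f. \tag{14}
$$

**Step 4: Conclusion.** For $t=1$, (14) shows that the one-sweep autocorrelation of $f$ is at least $1-2/\tau_S$. If $\tau_S\ge2$, then (13) gives $\theta(P)\ge(1-2/\tau_S)^2\ge1-4/\tau_S$. Otherwise this claim is trivial.

Let $f_{1/4}$ and $f_{1/2}$ be the lower quartile and median of $f$ under $\pi$. Fact 3 gives $f_{1/2}-f_{1/4}\ge\frac14\sqrt{\operatorname{Var}_\pi f}$. Take $\mu=\pi(\cdot\mid f\le f_{1/4})$, whose density with respect to $\pi$ is at most $4$. By (14) and Markov's inequality,
$$
\mu P^t(f\ge f_{1/2})\le4\cdot16\cdot4t/\tau_S.
$$
For $t\le\tau_S/1024$, this is at most $1/4$, whereas $\pi(f\ge f_{1/2})=1/2$. ∎

### A.7. Proof of Corollary 2

Take $d=1$, an even $n\ge\lambda$, and $x_i=x:=\sqrt{\lambda/n}\le1$. Give half the observations label $1$ and half label $2$. Use $\Lambda=I$, $b=(B,B,0,\dots,0)$ with $B\ge0$, and $S=\{1,2\}$.

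Write $\beta=b+\xi$ and $W=\xi_1-\xi_2$. As $B\to\infty$, pointwise in $\xi$,
$$
e^{-\mathcal L}\to\{2\cosh(xW/2)\}^{-n},\qquad
|\eta_{i1}|,|\eta_{i2}|\to x|W|,\qquad p_{i1}+p_{i2}\to1.
$$
The likelihood is at most $1$, and both log-odds are bounded in absolute value by $2\|\xi\|_\infty+\log(K+1)$. Dominated convergence therefore applies to the posterior expectations that define $\bar\eta$ and $\bar p$.

In the limit, $W$ has the law $N(0,2)$ reweighted by a decreasing function of $|W|$, so $\mathbb E|W|\le\sqrt2$. For sufficiently large $B$, we thus have $\bar\eta\le2$ and $\bar p\le2/\lambda$. This gives $\tau_S\ge\lambda/24$.

By Theorems 1 and 3, the infimum of $1-\theta(P)$ over instances with this $\lambda$ lies between $1/(2+13\lambda)$ and $96/\lambda$. ∎
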